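# A short existence proof for weighted shape graph registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained existence proof for the weighted shape graph matching problem of Sukurdeep, Bauer and Charon, for scale invariant Sobolev metrics of every order $n\ge 2$. The original proof rests on the completeness theory of Sobolev metrics on curves. We replace its estimates by one observation: along a path of curves, the derivative $c'$ and the speed $|c'|$ solve a linear system, to which Gronwall's inequality applies in the algebra $H^j$. We also repair the original statement. Total variation does not control additive constants, and the theorem as printed has counterexamples. For lower semicontinuous penalties that are bounded below, we prove that the escape of these constants is the only obstruction to existence. It does not occur for the double-well penalty, nor for nonnegative weights with the usual kernels.

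**Key words.** elastic shape analysis, shape graphs, Sobolev metrics, varifolds, total variation, direct method

**AMS subject classifications.** 49J45, 49Q20, 58D10

## 1. Introduction

Elastic shape analysis compares two curves through the least energy needed to deform one into the other. In the relaxed form of this problem [3], the terminal constraint is replaced by a varifold discrepancy [11, 12]. Sukurdeep, Bauer and Charon [14] extended that model to networks of curves carrying a weight function. The weight is optimized together with the deformation, so that unmatched branches can be erased. Their main theorem [14, Theorem 4.5] asserts that the resulting energy has a minimizer.

Their proof imports its two hardest steps. The first is a uniform comparison of the invariant metric with the flat $H^n$ norm. It originates with Bruveris, Michor and Mumford [9], and was extended to space curves [8], length-weighted metrics [10] and open curves [5]. One expands the variations of $\partial_s^kc$ and $\partial_s^k|c'|$, bounds both families in $L^\infty$ and in $L^2$ [8, Lemma 3.3 and Proposition 3.4], and returns to ordinary derivatives through a formula of Faà di Bruno type [9, Lemma 5.1]. Fractional orders are treated in [4] by means of product and composition estimates.

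The second imported step is the lower semicontinuity of the path energy. Bruveris [8, Section 5] obtains it from continuity properties of $\partial_s$ in fractional Sobolev spaces, while Nardi, Peyré and Vialard [13] reparametrize to constant speed. A more recent treatment is in [7]. The abstract criterion of Bauer, Maor and Wirth [6] takes both steps as hypotheses.

**Contributions of the article.** Our first contribution is a proof that uses none of these results and none of the lemmas of [14]. The norm comparison reduces to a short induction based on the linear system (2.3), with no expansion of higher derivatives and no preliminary estimate of the length. Lower semicontinuity follows by passing to the limit in a first-order identity. Dominated convergence replaces the two varifold lemmas in the appendix of [14], and it does not require differentiable test functions.

Several ingredients are borrowed. The estimate of $\log|c'|$ and the idea of combining induction with Gronwall's inequality come from [9, 8]. The treatment of the energy as a sum of squared $L^2$ norms is that of [8, 7]. The two equations in (2.3) are standard variation formulas, see [5, Lemma 3.2]. What appears to be new is their use as a closed linear system in $H^j$.

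Our second contribution is a correction. The compactness statement [14, Lemma 4.3] fails for the constant functions $\rho_m\equiv m$, and we show that [14, Theorem 4.5] is false if read literally. Theorem 3.1 below gives its conclusion whenever that compactness step is valid, a condition that is also necessary for existence. It then verifies the condition for the penalty and kernels of [14], by the usual recession argument for noncoercive problems (compare [2]).

**Paper structure.** Section 2 treats paths of bounded energy, and Section 3 states and proves the existence theorem. These two sections contain the entire proof. Section 4 and Appendix A serve only to show that the corrections to the hypotheses are needed.

## 2. Sobolev metrics on curves and shape graphs

In this section we show that paths of bounded energy are compact and that the energy is lower semicontinuous.

### 2.1. Paths of curves

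Let $I=[0,1]$ and fix an integer $n\ge2$. The spaces $H^j=H^j(I)$, scalar or vector valued, are taken with respect to $d\theta$. For $j\ge1$ they embed in $C^{0,1/2}(I)$ and satisfy

$$\|fh\|_{H^j}\le C_j\|f\|_{H^j}\|h\|_{H^j}.\tag{2.1}$$

Let $\operatorname{Imm}^n$ be the set of $c\in H^n(I,\mathbb R^d)$ whose derivative $c'=\partial_\theta c$ vanishes nowhere. Write $ds=|c'|\,d\theta$, $\partial_s=|c'|^{-1}\partial_\theta$ and $\ell=\int_I ds$. Given $a_0,\dots,a_n>0$, the scale invariant metric is

$$G_c(h,h)=\sum_{i=0}^n a_i\,\ell^{2i-3}\int_I|\partial_s^ih|^2\,ds.\tag{2.2}$$

The exponent is misprinted in [14, (2.3)]. The scale invariance assumed there forces the value $2i-3$, as in [10].

A *path of curves* is a map $c\in H^1(I,H^n)$ with $c(t)\in\operatorname{Imm}^n$ for all $t$, and we write $\dot c=\partial_tc$. Since composition with a smooth function is a smooth operation on $H^{n-1}$, the maps $c\mapsto|c'|^{\pm1}$ are smooth from $\operatorname{Imm}^n$ to $H^{n-1}$. We use this only qualitatively: it makes (2.2) meaningful, and it makes $|c'|$ absolutely continuous in $H^{n-1}$ along a path.

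**Lemma 2.1.** *Let $c$ be a path of curves, put $g(t)=G_{c(t)}(\dot c,\dot c)^{1/2}$, and assume $\int_0^1g^2\,dt\le R$. Then*

$$C^{-1}\le|c'|\le C\ \text{ on }I^2,\qquad \|\dot c(t)\|_{H^n}\le Cg(t)\ \text{ for a.e. }t,$$

*where $C$ depends only on $c(0)$, $R$ and the metric.*

*Proof.* Put $w=|c'|$ and $b=\partial_s\dot c$. The definition of $\partial_s$ and the identity $w^2=|c'|^2$ give

$$\partial_tc'=w\,b,\qquad \partial_tw=\langle c',b\rangle.\tag{2.3}$$

For given $b$, this system is linear in $(c',w)$.

Bounding $|b|$ by its mean plus its variation, and using Cauchy–Schwarz, we find

$$\|b\|_\infty\le\frac1\ell\int_I|b|\,ds+\int_I|\partial_sb|\,ds\le\big(a_1^{-1/2}+a_2^{-1/2}\big)\,g .$$

By (2.3), $|\partial_t\log w|\le|b|$. Since $\int_0^1g\,dt\le\sqrt R$, it follows that $w$, and hence $\ell$, lies between $C^{-1}$ and $C$. Setting $N_j(f)=\sum_{i=0}^j\|\partial_s^if\|_{L^2(d\theta)}$, with $\partial_s$ taken along $c(t)$, we therefore have $N_n(\dot c)\le Cg$. It remains to prove, for $1\le j\le n$, that

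$$\|f\|_{H^j}\le CN_j(f)\qquad\text{for all }t\in I,\ f\in H^j.\tag{2.4}$$

For $j=1$ this follows from $f'=w\,\partial_sf$. Assume it for some $j<n$. Then $\|b\|_{H^j}\le CN_j(b)\le CN_n(\dot c)\le Cg$. By (2.3) and (2.1), the continuous function $y(t)=\|c'(t)\|_{H^j}+\|w(t)\|_{H^j}$ satisfies

$$y(t)\le y(0)+C\int_0^tg(\tau)\,y(\tau)\,d\tau .$$

Gronwall's inequality gives $\|w(t)\|_{H^j}\le y(0)e^{C\sqrt R}$. For $f\in H^{j+1}$, (2.1) and (2.4) now yield

$$\|f'\|_{H^j}=\|w\,\partial_sf\|_{H^j}\le C\|\partial_sf\|_{H^j}\le CN_{j+1}(f),$$

which proves (2.4) for $j+1$. ∎

### 2.2. Paths of shape graphs

A *shape graph* is a tuple $c=(c^1,\dots,c^K)\in(\operatorname{Imm}^n)^K$. An adjacency matrix $\mathcal A$ lists pairs of endpoints that must coincide. As in the proofs of [14], these are linear constraints, and $\operatorname{Graph}^n(\mathcal A)$ is the set of shape graphs satisfying them. We write $c_m\rightharpoonup c$ if $c_m,c\in\operatorname{Graph}^n(\mathcal A)$ and $c_m\to c$ weakly in $H^n$, and therefore strongly in $C^1$. Sequences are indexed by $m\ge2$, since $c_0$ and $c_1$ will denote the source and the target.

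Fix $c_0\in\operatorname{Graph}^n(\mathcal A)$. Let $\mathcal P$ be the set of paths $c\in H^1(I,\operatorname{Graph}^n(\mathcal A))$ with $c(0)=c_0$, and define

$$\mathcal E(c)=\sum_{k=1}^K\int_0^1G_{c^k(t)}(\dot c^k,\dot c^k)\,dt .$$

**Lemma 2.2.** *If $c_m\in\mathcal P$ and $\sup_m\mathcal E(c_m)<\infty$, then there is $c\in\mathcal P$ such that, along a subsequence, $c_m(1)\rightharpoonup c(1)$ and $\mathcal E(c)\le\liminf\mathcal E(c_m)$.*

*Proof.* By Lemma 2.1 the sequence is bounded in the Hilbert space $H^1(I,H^n)^K$, so we may assume that it converges weakly to some $c$. The same bound makes $c_m$ and $c_m'$ bounded in $C^{0,1/2}(I^2)$. By Arzelà–Ascoli they converge uniformly. The initial condition, the endpoint constraints and the lower bound on the speed thus pass to the limit. Hence $c\in\mathcal P$ and $c_m(1)\rightharpoonup c(1)$.

It suffices to prove the inequality for each component, whose index we drop. Let $w_m=|c_m'|$, let $\ell_m$ be the length, and let $f_{m,i}=(w_m^{-1}\partial_\theta)^i\dot c_m$. Then

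$$\mathcal E(c_m)=\sum_{i=0}^na_i\big\|\ell_m^{\,i-3/2}w_m^{1/2}f_{m,i}\big\|_{L^2(I^2)}^2 ,\tag{2.5}$$

and $w_m\to w$, $\ell_m\to\ell$ uniformly, with positive limits. Each $f_{m,i}$ is therefore bounded in $L^2(I^2)$, and along a subsequence it has a weak limit $f_i$, with $f_0=\dot c$.

For $i<n$, the identity $f_{m,i}'=w_mf_{m,i+1}$ passes to the limit in distributions and gives $f_i'=wf_{i+1}$. Thus $f_i=\partial_s^i\dot c$ for all $i$. The functions inside the norms in (2.5) then converge weakly to their counterparts for $c$, and the $L^2$ norm is weakly lower semicontinuous. ∎

## 3. Matching problem with weights

In this section we recall the variational problem of [14] and prove the existence theorem.

### 3.1. The variational problem

A *weighted shape graph* is a pair $(c,\rho)$, where $c$ is a shape graph and $\rho\in BV(I)^K$ is nonnegative. For $\rho\in BV(I)^K$ of any sign, $\|\rho\|_{TV}$ denotes the sum of the variations of the $\rho^k$. We say that $\rho_m\to\rho$ *boundedly* if $\rho_m\to\rho$ a.e. and $\sup_m\|\rho_m\|_\infty<\infty$.

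We use Helly's selection theorem in the following form (see [1, Chapter 3]). If $\|\rho_m\|_\infty+\|\rho_m\|_{TV}$ is bounded, then a subsequence converges boundedly to some $\rho\in BV(I)^K$, and $\|\rho\|_{TV}\le\liminf\|\rho_m\|_{TV}$.

**The varifold term.** Let $\mathcal H$ be a Hilbert space continuously embedded in $C_0(\mathbb R^d\times S^{d-1})$, with reproducing kernel $\mathcal K$. (In [14] an embedding in $C_0^1$ is assumed.) Define a measure $\mu_{c,\rho}$, and a seminorm on finite signed measures, by

$$(\mu_{c,\rho}|\omega)=\sum_k\int_I\rho^k\,\omega(c^k,\partial_sc^k)\,|(c^k)'|\,d\theta,\qquad\|\mu\|_{\mathcal V}=\sup_{\|\omega\|_{\mathcal H}\le1}(\mu|\omega).$$

If $c_m\rightharpoonup c$ and $\rho_m\to\rho$ boundedly, then $(\mu_{c_m,\rho_m}|\omega)\to(\mu_{c,\rho}|\omega)$ for each $\omega$, by dominated convergence. Taking the supremum over $\omega$ gives, for every finite measure $\nu$,

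$$\|\mu_{c,\rho}-\nu\|_{\mathcal V}\le\liminf\|\mu_{c_m,\rho_m}-\nu\|_{\mathcal V}.\tag{3.1}$$

**The weight penalty.** Let $\tilde F:\operatorname{Graph}^n(\mathcal A)\times BV(I)^K\to\mathbb R\cup\{+\infty\}$, which may depend on the source weight, satisfy the following condition.

**(F)** $\tilde F$ is bounded below, $\tilde F(c_0,0)<\infty$, and $\tilde F(c,\delta\rho)\le\liminf\tilde F(c_m,\delta\rho_m)$ whenever $c_m\rightharpoonup c$ and $\delta\rho_m\to\delta\rho$ boundedly.

In the weight variable, this semicontinuity is weaker than the continuity under a.e. convergence assumed in [14]. The lower bound and the regularity in $c$ are used there without being stated, and neither can be omitted (Remark 4.2).

> Given weighted shape graphs $(c_0,\rho_0)$ and $(c_1,\rho_1)$, and $\alpha,\beta,\lambda>0$, minimize
> $$E(c,\delta\rho)=\mathcal E(c)+\alpha\|\delta\rho\|_{TV}+\beta\tilde F(c(1),\delta\rho)+\lambda\|\mu_{c(1),\rho_0+\delta\rho}-\mu_{c_1,\rho_1}\|_{\mathcal V}^2\tag{3.2}$$
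> over $c\in\mathcal P$ and $\delta\rho\in BV(I)^K$. Here $K$ and $\mathcal A$ are those of $c_0$, and the target may have any topology.

This is problem (4.1) of [14], with $\beta=\alpha\tilde\beta$.

### 3.2. Existence of solutions

**Theorem 3.1.** *Let $n\ge2$, let $\mathcal H$ embed continuously in $C_0(\mathbb R^d\times S^{d-1})$, and let $\tilde F$ satisfy (F). Then (3.2) has a minimizer if and only if the means $\int_I\delta\rho_m^k\,d\theta$ are bounded along some minimizing sequence. In particular, a minimizer exists under either of the following conditions.*

*(a) $\tilde F(c_m,\delta\rho_m)\to\infty$ whenever $c_m\rightharpoonup c$ and $\operatorname{ess\,inf}|\delta\rho_m^k|\to\infty$ for some $k$.*

*(b) $\|\mu\|_{\mathcal V}>0$ for every nonzero finite measure $\mu\ge0$, and either $K=1$ or $\tilde F$ is finite only where $\rho_0+\delta\rho\ge0$.*

*Proof.* The energy is bounded below, and it is finite for the constant path with $\delta\rho=0$. Along a minimizing sequence $(c_m,\delta\rho_m)$ we may therefore assume that all four terms of (3.2) are bounded. Pass to the subsequence of Lemma 2.2, with limit path $c$, and put $M_m=\max_k\|\delta\rho_m^k\|_\infty$.

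Suppose that the means are bounded. A function differs from its mean by at most its variation, so $M_m$ is bounded. By Helly's theorem, a subsequence of $\delta\rho_m$ converges boundedly to some $\delta\rho$. The four terms of $E$ are lower semicontinuous along it, by Lemma 2.2, Helly's theorem, (F) and (3.1) respectively. Hence $(c,\delta\rho)$ is a minimizer. Conversely, a minimizer gives a constant minimizing sequence.

Suppose now that the means are unbounded, so that $M_m\to\infty$ along a subsequence. The variations of $\delta\rho_m/M_m$ tend to zero. Along a further subsequence, $(\rho_0+\delta\rho_m)/M_m$ thus converges in $L^\infty$ to a constant vector $\xi\in\mathbb R^K$ with $\max_k|\xi^k|=1$.

If $\xi^k\neq0$, then $\operatorname{ess\,inf}|\delta\rho_m^k|\to\infty$ while $\tilde F$ stays bounded. So (a) fails. Moreover, the varifold term is bounded, so (3.1) gives

$$\|\mu_{c(1),\xi}\|_{\mathcal V}\le\liminf M_m^{-1}\|\mu_{c_m(1),\rho_0+\delta\rho_m}\|_{\mathcal V}=0 .$$

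If $K=1$ or the weights are nonnegative, then one of $\pm\mu_{c(1),\xi}$ is a nonzero nonnegative measure. So (b) fails as well. ∎

**Remark 3.2.** The theorem applies to the settings of [14] as follows.

1. *The double-well penalty.* Let $\tilde F=\sum_k\int_IW(\rho_0^k+\delta\rho^k)\,|(c^k)'|\,d\theta$, with $W\ge0$ continuous and $W(r)\to\infty$ as $|r|\to\infty$. Then (F) holds by dominated convergence, and (a) holds because the lengths have positive limits. This includes the choice $W(r)=8r^2(r-1)^2$ of [14], with any kernel.

2. *Nonnegative weights.* Requiring the transformed source to be a weighted shape graph amounts to setting $\tilde F=+\infty$ unless $\rho_0+\delta\rho\ge0$, which preserves (F). Since $\|\mu\|_{\mathcal V}^2=\iint\mathcal K\,d\mu\,d\mu$, condition (b) then holds for every continuous kernel $\mathcal K\ge0$ that is positive on the diagonal. This includes both kernels used in [14]. It also holds for every $C_0$-universal kernel.

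3. *The full $BV$ norm.* Lemma 4.3 of [14] becomes true if $\|\cdot\|_{TV}$ is read as the variation plus the $L^1$ norm. Moving the $L^1$ term into $\tilde F$ gives (a). With that reading, a minimizer exists for every kernel and every penalty satisfying (F).

4. *Fixed weights.* Take $\rho_0=\rho_1=1$, and let $\tilde F$ be $0$ at $\delta\rho=0$ and $+\infty$ elsewhere. Then (a) holds, and we recover [14, Theorem 3.1].

## 4. Limitations of the original statement

In this section we show that the hypotheses of [14, Theorem 4.5], taken literally, do not imply existence. The proof of the following proposition is given in Appendix A.

**Proposition 4.1.** *Let $d=2$, $n\ge2$ and $\tilde F=0$. In each of the following situations there are data, with $\mathcal H$ continuously embedded in $C_0^1$, for which (3.2) has no minimizer:*

*(i) $K=1$ and $\dim\mathcal H=1$, whether or not the weights are required to be nonnegative;*

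*(ii) $K=2$, the weights may take either sign, and $\mathcal K(x,u,y,v)=e^{-|x-y|^2-|u-v|^2}$, which is the oriented Gaussian kernel of [14].*

Thus neither half of condition (b) can be dropped.

**Remark 4.2.** The two tacit assumptions in (F) are also needed. The penalty $\tilde F=-\tan^4\big(\int_I\arctan\delta\rho^1\,d\theta\big)$ is continuous under a.e. convergence, but large constant weights give $\inf E=-\infty$.

Next, let the target equal the source, let $\mathcal H$ embed in $C_0^1$, and let $\tilde F(c,\delta\rho)$ be $1$ for $c=c_0$ and $0$ otherwise. Small translations show that $\inf E=0$. This value is not attained, since $\mathcal E(c)=0$ forces $c(1)=c_0$.

## 5. Conclusion and outlook

Once the derivative and the speed of a moving curve are estimated together, existence for weighted shape graph matching needs only textbook compactness theorems. The same two lemmas give a minimizing geodesic between any two shape graphs joined by a path: apply Lemma 2.2 with the endpoint fixed. For signed weights and noncoercive penalties, it would be useful to have geometric conditions on the source and target that keep the means bounded.

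## Appendix A. Proof of Proposition 4.1

In both examples, all source and target weights equal $1$. Note that $E=0$ forces a constant path, constant weights and a vanishing varifold term.

*Proof of (i).* Let $\mathcal H=\mathbb R\omega$ with $\omega(x,u)=x_2^2e^{-|x|^2}$. Take $c_0(\theta)=(\theta,0)$ and $c_1(\theta)=(\theta,1)$. For the path $c(t,\theta)=(\theta,t\varepsilon)$ with constant final weight $\varepsilon^{-2}e^{\varepsilon^2-1}$, the varifold term vanishes and $E=a_0\varepsilon^2$. Hence $\inf E=0$. But $\omega$ vanishes on $c_0$ and is positive on $c_1$, so the constant path has positive energy for every weight. ∎

*Proof of (ii).* Here $\mathcal H$ consists of the restrictions to $\mathbb R^2\times S^1$ of the functions on $\mathbb R^4$ with $\int|\hat\omega(\zeta)|^2e^{|\zeta|^2/4}\,d\zeta<\infty$. Its elements are therefore real analytic, it embeds continuously in $C_0^2$, and it is dense in $C_0$. In particular, $\|\cdot\|_{\mathcal V}$ is a norm.

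Let $X$ be the space of smooth real functions on $I$ that vanish at both ends. We first construct a nonzero $f\in X$ with the following property:

$$P\text{ real analytic on }\mathbb R^4,\quad P(\theta,f,f',f'')=0\text{ on }I\quad\Longrightarrow\quad P\equiv0.\tag{A.1}$$

Let $(p_j)$ list every rational polynomial of degree at most two infinitely often. Choose $\chi_j\in C_c^\infty(0,1)$ with disjoint supports, each equal to $1$ on some open interval. Put $f=\sum_j\varepsilon_j\chi_jp_j$, where $\varepsilon_j>0$ and $\varepsilon_j(1+\|\chi_jp_j\|_{C^j})\le2^{-j}$.

Given $P$ as in (A.1) and a polynomial $p$ of the list, consider the analytic function

$$Q(\theta,\varepsilon)=P\big(\theta,\varepsilon p(\theta),\varepsilon p'(\theta),\varepsilon p''(\theta)\big).$$

Whenever $p_j=p$, the function $Q(\cdot,\varepsilon_j)$ vanishes on an interval, hence on $\mathbb R$. These $\varepsilon_j$ accumulate at $0$, so $Q\equiv0$. The points $(\theta,p(\theta),p'(\theta),p''(\theta))$ are dense in $\mathbb R^4$, and (A.1) follows.

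For $h\in X$, let $\gamma_h(\theta)=(\theta,h(\theta))$ and $\nu_h=\mu_{\gamma_h,1}$. Then $(\nu_h|\omega)=\int_IL_\omega(\theta,h,h')\,d\theta$ for a Lagrangian $L_\omega$ that is analytic on $\mathbb R^3$. Let $P_\omega$ be its Euler–Lagrange expression, which is analytic on $\mathbb R^4$. By Taylor's formula and the embedding in $C_0^2$, as $\varepsilon\to0$,

$$\varepsilon^{-1}(\nu_{f+\varepsilon h}-\nu_f)\to D_h\ \text{ in }\mathcal H^*,\qquad\text{where }(D_h|\omega)=\int_IP_\omega(\theta,f,f',f'')\,h\,d\theta .$$

If $\omega$ annihilates every $D_h$, then $P_\omega\equiv0$ by (A.1). In that case $r\mapsto(\nu_{rf}|\omega)$ is constant, so $\omega$ annihilates $\nu_0-\nu_f$. Hence $\nu_0-\nu_f$ lies in the closure of the linear subspace $\{D_h:h\in X\}$ of the Hilbert space $\mathcal H^*$.

Now take $c_0=(\gamma_f,\gamma_f)$ and $c_1=\gamma_0$. Consider the path $c(t)=(\gamma_{f+t\varepsilon h},\gamma_f)$ with constant final weights $(\varepsilon^{-1},1-\varepsilon^{-1})$. It satisfies $\mathcal E(c)=O(\varepsilon^2)$, so

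$$E\to\lambda\|\nu_f+D_h-\nu_0\|_{\mathcal H^*}^2\qquad\text{as }\varepsilon\to0 .$$

The limit is arbitrarily small for suitable $h$, so $\inf E=0$. A minimizer would make $\nu_0$ a multiple of $\nu_f$, which is impossible because these nonzero measures have different supports. ∎
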